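\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,mathtools,mathrsfs,esint}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
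\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\Ext}{\mathsf{E}}
\newcommand{\Max}{\mathsf{M}}
\newcommand{\Pow}{\mathsf{P}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Least energy and kinetic limit for active and passive spheres]{Least energy and kinetic limit for well-separated active and passive spheres in a viscous fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
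We determine the least energy with which $N$ driven spheres can steer $M$ passive ones in a Stokes fluid, in the limit of many particles and with exact hydrodynamic interactions. We assume that the common radius $a$ satisfies $Na\to\lambda\in(0,\infty)$, that $M=O(N^{9/7})$, that the initial positions are evenly spaced, and that the centers must stay more than $R$ apart, where $M^{-2/3}\ll R\ll(N+M)^{-1/3}$. The dissipated energy then $\Gamma$-converges to an explicit functional of the fluid velocity, whose integrand is the bulk dissipation plus $1/(6\pi\lambda)$ times the square of the least total force that sustains the flow. Under the same assumptions, we derive a two-phase kinetic model, prove that its optimal control problem has the correct value, and characterize the compactly supported densities of passive particles that can be approached with energy bounded in $N$.
\end{abstract}

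\maketitle

\section{Introduction}
Optical traps and magnetic fields can drive selected microparticles along prescribed paths. In a viscous fluid, these \emph{active} particles set the surrounding \emph{passive} ones in motion, and so they can be used to manipulate particles on which no external force acts. For few particles, this is a question of geometric control theory. Controllability of one passive particle by one active sphere was shown in \cite{Walker}, and the case of two passive particles was settled, in the far-field approximation, in \cite{SZAM,ZSM}. Related results are the controllability of particles with singular pair interactions \cite{MNR} and the Lagrangian controllability of a Stokes fluid from the boundary \cite{GH}.

For a suspension, one also needs to know how many particles must be driven, and at what cost. Zoppello, Shum, and Morandotti \cite{ZSM} approach this question by letting the numbers $N$ of active and $M$ of passive spheres diverge at a fixed ratio. They obtain a transport equation from a Boltzmann-type model with binary interactions, and they formulate a mean-field optimal control problem for it. The Boltzmann-type model is postulated, and the convergence of the microscopic control problems is not proved there.

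In this paper, we compute the limit of the microscopic control problem from the Stokes equations, with no-slip conditions on every sphere and with the dissipated energy as the cost. The radius $a$ satisfies $Na\to\lambda\in(0,\infty)$. This is the scaling in which the joint effect of the active spheres is of order one. We allow $M=O(N^{9/7})$, we start from evenly spaced particles, and, as in \cite{ZSM}, we require the centers to stay more than a distance $R$ apart. We take $M^{-2/3}\ll R\ll(N+M)^{-1/3}$. No other restriction is placed on the square-integrable controls. Our main result, Theorem~\ref{thm:main}, says that at bounded energy the passive particles are transported, in the limit, by an incompressible flow $\bv$, and that the least energy needed to produce $\bv$ is, at unit viscosity,
\begin{equation}\label{eq:intro}
\int_0^T\bigg(\int_{\R^3}|\nabla\bv|^2\de\bz+\frac1{6\pi\lambda}\Big(\min_p\int_{\R^3}|-\Delta\bv+\nabla p|\Big)^2\bigg)\de t .
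\end{equation}
The last integral is the total variation of a measure.

Neither the ratio $N/M$ nor the positions of the active particles appear in \eqref{eq:intro}. In this regime, the effectiveness of the apparatus depends on $Na$ alone, and the active particles may be a vanishing fraction of the total. Their positions disappear because they can row: they spread out to push the fluid, and they return in small dense groups, which meet almost no resistance. We also show that a two-phase Stokes--Brinkman system is a kinetic limit of the particle system (Theorem~\ref{thm:kinetic}) and that its optimal control problem has the correct value (Corollary~\ref{cor:ocp}). Finally, we characterize the compactly supported densities that can be approached (Corollary~\ref{cor:reach}).

The Brinkman force for particles in prescribed positions is classical \cite{Allaire,DGR}, and our lower bound uses capacitary correctors in the manner of \cite{CM}. Dynamic limits without controls were obtained for inertialess sedimentation in \cite{Hofer,Mecherbet} and for the monokinetic Vlasov--Stokes equations in \cite{HMS}. The use of $\Gamma$-convergence in mean-field control goes back to \cite{FS}, where the interactions and the feedback controls are regular. The first term of \eqref{eq:intro} is a usual cost in the theory of mixing (see, e.g., \cite{Seis}), where the stirring apparatus is not modeled. That driven spheres save energy by moving closer together was observed experimentally and numerically in \cite{MSLB}. We know of no earlier limit theorem for the optimal control of many spheres with exact hydrodynamics.

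Two difficulties are specific to this problem. First, a control of bounded energy gives no Lipschitz bound on the flow, and it might move the passive particles one by one relative to the fluid. We exclude this by combining the logarithmic estimate of \cite{CDL} with a duality argument over many scales. Second, the active particles must cross the cloud of passive ones while staying well separated from them. We achieve this by small evasive maneuvers, whose signs are chosen so that their effects on the flow cancel.

\section{Preliminaries}
The viscosity is set equal to $1$. We work in the Hilbert space
\[
V\coloneqq\{\bv\in L^6(\R^3;\R^3):\nabla\bv\in L^2,\ \Div\bv=0\},\qquad \langle\bv,\bw\rangle\coloneqq\int_{\R^3}\nabla\bv:\nabla\bw\de\bz,
\]
with norm $\|\cdot\|$, and we put $\cV\coloneqq L^2(0,T;V)$ for a fixed $T>0$. The space $\cD$ of smooth, compactly supported, divergence-free fields is dense in $V$ \cite{Galdi}. The Stokeslet is
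\[
\cG(\bz)\coloneqq\frac1{8\pi}\Big(\frac{\mathbb I}{|\bz|}+\frac{\bz\otimes\bz}{|\bz|^3}\Big).
\]
If $\bff\in L^{6/5}$, or if $\bff$ is a smooth density on a sphere, then $\cG*\bff$ is the element of $V$ such that $\langle\cG*\bff,\bw\rangle=\int\bff\cdot\bw$ for all $\bw\in V$.

\begin{definition}
The \emph{total force} of $\bv\in V$ is
\[
|\bv|_*\coloneqq\sup\{\langle\bv,\bw\rangle:\bw\in\cD,\ \|\bw\|_\infty\le1\}\in[0,\infty].
\]
\end{definition}
When it is finite, the Hahn--Banach and Riesz theorems show that $|\bv|_*$ is the least total variation of a vector measure $\bff$ with $\langle\bv,\bw\rangle=\int\bw\cdot\mathrm d\bff$ on $\cD$, that is, with $-\Delta\bv+\nabla p=\bff$ for some $p$.

Let $\sC\coloneqq C([0,T];\R^3)$. Convergence of probability measures always means narrow convergence. Since $L^6\subset L^1+L^\infty$, the theory of DiPerna and Lions applies to the fields in $\cV$.

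\begin{theorem}[\cite{DL}]
For every $\bv\in\cV$ there is a measurable map $\Phi^\bv\colon\R^3\to\sC$, unique up to null sets, with the following properties. For a.e.\ $\bz$, the curve $t\mapsto\Phi^\bv_t(\bz)$ is an absolutely continuous integral curve of $\bv$ starting at $\bz$. For every $t$, the map $\Phi_t^\bv$ preserves the Lebesgue measure.
\end{theorem}

Let $\Max\bv$ be the Hardy--Littlewood maximal function of $|\nabla\bv|$. We recall that $\|\Max\bv\|_{L^2}\le C\|\bv\|$ and that, for $\bz,\bz'$ outside a null set and all $r>0$,
\begin{equation}\label{eq:maximal}
\begin{gathered}
\fint_{B(\bz,r)}|\bv-\bv(\bz)|\le Cr\,\Max\bv(\bz),\\
|\bv(\bz)-\bv(\bz')|\le C|\bz-\bz'|\big(\Max\bv(\bz)+\Max\bv(\bz')\big).
\end{gathered}
\end{equation}
The following stability property is known. We include its proof, which follows \cite{CDL}, because our fields are unbounded and converge only weakly.

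\begin{lemma}\label{lem:stability}
Let $\bv_n\rightharpoonup\bv$ in $\cV$. Let $\rho_n$ be uniformly bounded probability densities, supported in a fixed ball $B$, that converge to $\rho$. Then $(\Phi^{\bv_n})_\#\rho_n\to(\Phi^\bv)_\#\rho$ as probability measures on $\sC$.
\end{lemma}
\begin{proof}
For $\bw\in\cV$, let $\bw^r$ be its mollification in space at scale $r$. Differentiating along the flows and using \eqref{eq:maximal}, we get
\[
\int_B\max_t\log\Big(1+\frac{|\Phi_t^\bw-\Phi_t^{\bw^r}|}r\Big)\de\bz
\le C\int_0^T\!\!\int_B\big(\Max\bw(\Phi_t^\bw)+\Max\bw(\Phi_t^{\bw^r})\big)\de\bz\de t\le C\|\bw\|_\cV .
\]
Thus the two flows stay within $\sqrt r$ of each other, except on a subset of $B$ of measure at most $C\|\bw\|_\cV/|\log r|$.

For fixed $r$, the fields $\bv_n^r$ are bounded in $L^2(0,T;W^{1,\infty})$, so their integral curves from a given point are precompact in $\sC$. By weak convergence, every limit is the unique integral curve of $\bv^r$ from that point. Letting first $n\to\infty$ and then $r\to0$, we obtain $\Phi^{\bv_n}\to\Phi^\bv$ in measure on $B$. Hence $\varphi\circ\Phi^{\bv_n}\to\varphi\circ\Phi^\bv$ in $L^1(B)$ for every bounded Lipschitz $\varphi\colon\sC\to\R$. Since $\rho_n\to\rho$ weakly$^*$ in $L^\infty$, the claim follows.
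\end{proof}

The next lemma collects three elementary tools. We fix a smooth radial cutoff $\chi$ with values in $[0,1]$, supported in $B(\mathbf0,1)$ and equal to $1$ on $B(\mathbf0,1/2)$.

\begin{lemma}\label{lem:tools}
The following statements hold with universal constants.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let the points $\bz_j$ be at mutual distances at least $d$, and at distance at least $d/2$ from $\bz$. If $0\le m_j\le1$ and $\sum_jm_j\le n$, then
\[
\sum_jm_j|\bz-\bz_j|^{-s}\le Cd^{-s}n^{1-s/3}\qquad\text{for }s=1,2.
\]
\item There is a linear map that associates with every Lipschitz divergence-free field $\bg$ on $B(\mathbf0,2a)$ a field $\Ext\bg\in V$ that equals $\bg$ on $B(\mathbf0,a)$, vanishes outside $B(\mathbf0,2a)$, and satisfies
\[
\|\Ext\bg\|^2\le C\big(a|\bg(\mathbf0)|^2+a^3\|\nabla\bg\|_\infty^2\big).
\]
\item For $r\ge4a$ there are a matrix field $\bS_r$ with columns in $V$ and a scalar function $K_r$, both supported in $B(\mathbf0,r)$, such that $\bS_r=\mathbb I/(6\pi a)$ on $B(\mathbf0,a)$,
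\[
|\bS_r(\bz)|\le C|\bz|^{-1},\quad|\nabla\bS_r(\bz)|\le C|\bz|^{-2},\quad|K_r|\le Cr^{-3},\quad\int K_r=1,
\]
and, for all $\bw\in V$ and $\be\in\R^3$,
\begin{equation}\label{eq:Sr}
\langle\bw,\bS_r\be\rangle=\be\cdot\Big(\fint_{\partial B(\mathbf0,a)}\bw-\int K_r\bw\Big),\qquad
\|\bS_r\be\|^2\le\Big(\frac1{6\pi a}+\frac Cr\Big)|\be|^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By a comparison of volumes, the $l$th nearest point is at distance at least $dl^{1/3}/C$ from $\bz$. The sum is largest when the weight is placed on the nearest points.

(b) Multiply $\bg$ by $\chi(\cdot/2a)$. The divergence of the product has zero mean on the annulus $a<|\bz|<2a$, and we remove it with the Bogovski\u{\i} operator of the annulus \cite{Galdi}. The estimate follows by scaling.

(c) Let $\nu$ be the uniform probability measure on $\partial B(\mathbf0,a)$ and let $\psi\coloneqq\nu*|\cdot|/(8\pi)$. Then $-\Delta^2\psi=\nu$, and $8\pi\psi(\bz)$ equals $a+|\bz|^2/(3a)$ for $|\bz|\le a$ and $|\bz|+a^2/(3|\bz|)$ for $|\bz|\ge a$. Put
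\[
\bS_r\coloneqq(\mathbb I\Delta-\nabla\otimes\nabla)\big(\chi(\cdot/r)\psi\big),\qquad K_r\coloneqq\nu+\Delta^2\big(\chi(\cdot/r)\psi\big).
\]
The function $K_r$ is smooth, is supported where $r/2\le|\bz|\le r$, and has the same mass as $\nu$. The pointwise properties follow from the formula for $\psi$. The field $\bS_r\be$ is divergence free, and $-\Delta(\bS_r\be)$ differs from $(\nu-K_r)\be$ by the gradient of a compactly supported distribution. This gives the identity in \eqref{eq:Sr}. The choice $\bw=\bS_r\be$ gives the inequality.
\end{proof}

\section{The model}
We consider $N$ active spheres with centers $\bx_i$ and $M$ passive spheres with centers $\by_j$, all of radius $a$. When the type does not matter, we write $\bz_\alpha$ for the centers, with $\bz_i=\bx_i$ for $i\le N$. We denote by $B_\alpha$ the corresponding closed balls, and by $\Ext_\alpha$ the operator of Lemma~\ref{lem:tools}(b) centered at $\bz_\alpha$.

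The velocity $\bv\in V$ solves the Stokes equations outside the balls and is a rigid motion on each of them. The translational velocities $\bv(\bx_i)=\bu_i$ of the active spheres are the controls. Let $\bff_\alpha$ be the surface density of the force that the sphere $\alpha$ exerts on the fluid, and let $\bF_\alpha$ be its resultant. Every $\bff_\alpha$ has zero torque about $\bz_\alpha$, and $\bF_\alpha=\mathbf0$ for the passive spheres. Integration by parts gives $\bv=\sum_\alpha\cG*\bff_\alpha$, and in particular
\begin{equation}\label{eq:weak}
\langle\bv,\bw\rangle=\sum_{i=1}^N\bF_i\cdot\bw(\bx_i)\qquad\text{for all $\bw\in V$ that are rigid on every $B_\alpha$.}
\end{equation}
Equivalently, $\bv$ has the least norm among the fields that are rigid on every ball and take the values $\bu_i$ at the points $\bx_i$. The equations of motion are
\begin{equation}\label{eq:motion}
\begin{cases}
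\dot\bx_i=\bu_i&\text{for }i=1,\dots,N,\\
\dot\by_j=\bv(\by_j)&\text{for }j=1,\dots,M,
\end{cases}
\end{equation}
with initial positions $\bx_i^\circ$ and $\by_j^\circ$. The right-hand side is linear in $\bu=(\bu_1,\dots,\bu_N)$. It is smooth in the positions of disjoint spheres, because the resistance matrix is (see \cite{ADHLM}). The system studied in \cite{ZSM} is the leading far-field approximation of \eqref{eq:motion}, and we adopt its notion of separation.

\begin{definition}
Let $R>2a$. A control $\bu\in L^2(0,T;\R^{3N})$ is \emph{admissible} if the solution of \eqref{eq:motion} exists on $[0,T]$ and is \emph{well separated}, that is, $|\bz_\alpha(t)-\bz_\beta(t)|>R$ for all $t$ and all $\alpha\ne\beta$. We denote its fluid velocity by $\bv_N\in\cV$. Its \emph{energy} and the \emph{empirical measure of its passive trajectories} are
\[
\cE_N\coloneqq\int_0^T\sum_{i=1}^N\bF_i\cdot\bu_i\de t=\int_0^T\|\bv_N\|^2\de t,\qquad
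\eta_N\coloneqq\frac1M\sum_{j=1}^M\delta_{\by_j(\cdot)}\in\mathcal P(\sC).
\]
\end{definition}

The parameters $a$, $M$, $R$ and the initial positions depend on $N$. We put $h\coloneqq(N+M)^{-1/3}$. The following hypotheses, for $N\to\infty$, are in force in the rest of the paper.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $Na\to\lambda\in(0,\infty)$ and $M=O(N^{9/7})$.
\item $RM^{2/3}\to\infty$ and $R/h\to0$.
\item The initial positions lie in a fixed ball. There is $c_0>0$ such that distinct particles satisfy
\[
|\bx_i^\circ-\bx_{i'}^\circ|\ge c_0N^{-1/3},\qquad|\by_j^\circ-\by_{j'}^\circ|\ge c_0M^{-1/3},\qquad|\bx_i^\circ-\by_j^\circ|\ge c_0h.
\]
Moreover, $N^{-1}\sum_i\delta_{\bx_i^\circ}\to\sigma_0$ and $M^{-1}\sum_j\delta_{\by_j^\circ}\to\rho_0$.
\end{enumerate}
For example, one may keep $N/M$ fixed and take $R=N^{-1/2}$. The hypotheses imply that $M\to\infty$, that $a/R\to0$, and that $\sigma_0$ and $\rho_0$ are bounded probability densities with compact support. We always take $N$ large, so that the zero control is admissible.

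Finally, we put $k\coloneqq6\pi\lambda$ and define, for $\bv\in\cV$,
\begin{equation}\label{eq:A}
\cA(\bv)\coloneqq\int_0^T\Big(\|\bv(t)\|^2+\frac1k|\bv(t)|_*^2\Big)\de t,\qquad\eta^\bv\coloneqq(\Phi^\bv)_\#\rho_0 .
\end{equation}
Thus $\cA$ is the functional \eqref{eq:intro}, and $\eta^\bv$ is the distribution of the trajectories of tracers carried by $\bv$.

\section{Two estimates for arbitrary controls}
The results of this section apply to all admissible controls, however irregular.

\subsection{The motion of the passive particles}
We compare each passive particle with the fluid that initially surrounds it. Let $r_0\coloneqq c_0M^{-1/3}$. The balls $D_j\coloneqq B(\by_j^\circ,r_0/2)$ are disjoint. Let $\tilde\rho_N$ be the probability measure that spreads the mass $1/M$ uniformly on each $D_j$. Its density is bounded independently of $N$, and $\tilde\rho_N\to\rho_0$. For $\bz\in D_j$ we put $\bY_t(\bz)\coloneqq\by_j(t)$. We also put $\theta\coloneqq RM^{1/3}$, which tends to $0$ by (H2).

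\begin{theorem}\label{thm:follow}
Assume \textup{(H1)--(H3)}. There is a constant $C$ such that, for large $N$ and every admissible control,
\begin{equation}\label{eq:follow}
\tilde\rho_N\Big(\Big\{\bz:\max_{t}|\bY_t(\bz)-\Phi^{\bv_N}_t(\bz)|\ge\theta\Big\}\Big)\le\frac{C\,\cE_N^{1/2}}{\log(RM^{2/3})}.
\end{equation}
In particular, if $\bv_N\rightharpoonup\bv$ in $\cV$, then $\eta_N\to\eta^\bv$.
\end{theorem}
\begin{proof}
Write $\Phi=\Phi^{\bv_N}$. Let $L\coloneqq\lfloor\log_2(\theta/r_0)\rfloor$, which is comparable to $\log(RM^{2/3})$. For $0\le l<L$ put
\[
r_l\coloneqq2^lr_0,\qquad A_l(t)\coloneqq\{\bz:r_l\le|\bY_t(\bz)-\Phi_t(\bz)|<2r_l\}.
\]
The distance $|\bY_t-\Phi_t|$ starts below $r_0$. To reach $\theta$, it must cross all the $L$ intervals $[r_l,2r_l)$. Hence the left-hand side of \eqref{eq:follow} is at most $L^{-1}\int_0^TI(t)\de t$, where
\[
I(t)\coloneqq\sum_{l=0}^{L-1}\frac1{r_l}\int_{A_l(t)}|\bv_N(t,\bY_t)-\bv_N(t,\Phi_t)|\de\tilde\rho_N .
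\]
It suffices to show that $I(t)\le C\|\bv_N(t)\|$. We fix $t$ and omit it.

Put $\bv_{jl}\coloneqq\int K_{r_l}(\cdot-\by_j)\bv_N$ and $m_{jl}\coloneqq\tilde\rho_N(A_l\cap D_j)\le1/M$. For a.e.\ $\bz\in A_l\cap D_j$ we have $B(\by_j,r_l)\subset B(\Phi(\bz),3r_l)$, so that \eqref{eq:maximal} gives
\[
|\bv_{jl}-\bv_N(\Phi(\bz))|\le Cr_l\,\Max\bv_N(\Phi(\bz)).
\]
The sets $A_l$ are disjoint, and $\Phi_\#\tilde\rho_N$ is a bounded probability density. Therefore
\begin{equation}\label{eq:I}
I\le C\|\bv_N\|+\sum_{j,l}\frac{m_{jl}}{r_l}|\bv_N(\by_j)-\bv_{jl}|.
\end{equation}
Since $\bv_N$ is rigid on each ball, $\bv_N(\by_j)$ is its mean over the sphere. By \eqref{eq:Sr}, the sum in \eqref{eq:I} equals $\langle\bv_N,\bw\rangle$, where
\[
\bw\coloneqq\sum_{j,l}\frac{m_{jl}}{r_l}\,\bS_{r_l}(\cdot-\by_j)\be_{jl}
\]
for suitable unit vectors $\be_{jl}$.

We now estimate $\bw$ near the particles. The passive particles counted at scale $r_l$ are still within $2r_l$ of their fluid, which is incompressible. This limits their concentration: for every $\bz\in\R^3$,
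\[
\sum_{j:\,|\by_j-\bz|\le r_l}m_{jl}\le(\Phi_\#\tilde\rho_N)\big(B(\bz,3r_l)\big)\le Cr_l^3 .
\]
Let $\bz\in B(\bz_\alpha,2a)$. Lemma~\ref{lem:tools}(a), with $d=R$ and weights $Mm_{jl}$, gives for $s=1,2$
\[
\sum_{\substack{j:\,|\by_j-\bz|\le r_l\\ \by_j\ne\bz_\alpha}}\frac{m_{jl}}{|\bz-\by_j|^s}\le\frac{C(Mr_l^3)^{1-s/3}}{MR^s}=C\theta^{-s}r_l^{3-s}.
\]
Let $\bw_\alpha$ be obtained from $\bw$ by omitting the terms with $\by_j=\bz_\alpha$. These terms are constant on $B_\alpha$, and there are none if $\alpha$ is active. On $B(\bz_\alpha,2a)$ we find
\[
|\bw_\alpha|\le C\sum_l\frac{r_l}\theta\le C,\qquad|\nabla\bw_\alpha|\le CL\theta^{-2}\le Cr_0^{-2}.
\]
Define
\[
\bzeta\coloneqq\sum_{\alpha\text{ active}}\Ext_\alpha\bw_\alpha+\sum_{\alpha\text{ passive}}\Ext_\alpha\big(\bw_\alpha-\bw_\alpha(\bz_\alpha)\big).
\]
The field $\bw-\bzeta$ vanishes on the active balls and is constant on each passive one. By \eqref{eq:weak}, $\langle\bv_N,\bw\rangle=\langle\bv_N,\bzeta\rangle$. The terms of $\bzeta$ have disjoint supports, so that (H1) yields
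\begin{equation}\label{eq:97}
\|\bzeta\|^2\le C\big(Na+(N+M)M^{4/3}a^3\big)\le C.
\end{equation}
This proves $I\le C\|\bv_N\|$, and hence \eqref{eq:follow}. Since $\eta_N=\bY_\#\tilde\rho_N$, the last assertion follows from \eqref{eq:follow} and Lemma~\ref{lem:stability}.
\end{proof}

\subsection{The dissipated energy}
Part of the energy is dissipated close to the active spheres and is lost in the weak limit. We bound this part from below.

\begin{theorem}\label{thm:lower}
Assume \textup{(H1)--(H3)}. If a sequence of admissible controls satisfies $\bv_N\rightharpoonup\bv$ in $\cV$, then $\liminf_N\cE_N\ge\cA(\bv)$.
\end{theorem}
\begin{proof}
Let $\bw\colon[0,T]\to\cD$ be measurable with finitely many values. At each time define
\[
\bzeta_N\coloneqq6\pi a\sum_{i=1}^N\bS_{R/2}(\cdot-\bx_i)\bw(\bx_i)+\sum_\alpha\Ext_\alpha\big(\bw-\bw(\bz_\alpha)\big).
\]
Then $\bw-\bzeta_N$ vanishes on the active balls and is constant on each passive one, so that $\langle\bv_N,\bw\rangle=\langle\bv_N,\bzeta_N\rangle$.

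The terms of the first sum have disjoint supports. By \eqref{eq:Sr}, its squared norm is at most $6\pi Na(1+Ca/R)\|\bw\|_\infty^2$. The squared norm of the second sum is $O((N+M)a^3)=o(1)$. Hence $\|\bzeta_N\|^2\le k\|\bw\|_\infty^2+o(1)$, uniformly in time. Moreover, the support of $\bzeta_N(t)$ has measure $O((N+M)R^3)=o(1)$, and so $\int_0^T\langle\bv,\bzeta_N\rangle\de t\to0$ by dominated convergence.

We integrate in time the inequality $2\langle\bv_N-\bv,\bzeta_N\rangle-\|\bzeta_N\|^2\le\|\bv_N-\bv\|^2$ and pass to the limit. This gives
\[
\int_0^T\big(2\langle\bv,\bw\rangle-k\|\bw\|_\infty^2\big)\de t\le\liminf_N\cE_N-\int_0^T\|\bv\|^2\de t .
\]
Let $\bw_1=\mathbf0,\bw_2,\dots$ be dense in $\cD$ for the norm $\|\cdot\|+\|\cdot\|_\infty$. Then
\[
\sup_n\big(2\langle\bv(t),\bw_n\rangle-k\|\bw_n\|_\infty^2\big)=\frac1k|\bv(t)|_*^2 .
\]
We choose as $\bw(t)$ the best among $\bw_1,\dots,\bw_n$, and we conclude by monotone convergence as $n\to\infty$.
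\end{proof}

\section{Kinetic limit}
In this section we construct controls for which the density $\sigma$ of the active particles and the density $\rho$ of the passive ones solve, in the limit,
\begin{equation}\label{eq:kinetic}
\begin{cases}
\partial_t\sigma+\Div(\sigma\bb)=0,\\
-\Delta\bv+\nabla p=k\sigma(\bb-\bv),\qquad\Div\bv=0,\\
\partial_t\rho+\Div(\rho\bv)=0,
\end{cases}
\end{equation}
with initial data $\sigma_0$ and $\rho_0$. The field $\bb$ is the macroscopic control. There are two differences from the equation obtained in \cite{ZSM}. Each particle keeps its type, so that two densities appear. Also, the drag depends on the velocity relative to the collective flow.

For a bounded probability density $\sigma$ with compact support and a bounded field $\bb$, let
\begin{equation}\label{eq:power}
\Pow(\sigma,\bb)\coloneqq\min_{\bw\in V}\Big(\|\bw\|^2+k\int|\bb-\bw|^2\sigma\de\bz\Big).
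\end{equation}
The minimizer $\bv[\sigma,\bb]$ is the unique solution in $V$ of $\bv=\cG*(k\sigma(\bb-\bv))$. Testing this equation with its solution shows that
\begin{equation}\label{eq:power2}
\Pow(\sigma,\bb)=k\int(\bb-\bv[\sigma,\bb])\cdot\bb\,\sigma\de\bz .
\end{equation}

We first study the particle system at a fixed time, by a form of the method of reflections (compare \cite{Hofer,Mecherbet}). It will be essential that the constant $C_1$ below does not depend on $\kappa$.

\begin{lemma}\label{lem:static}
Fix $c,U,\kappa>0$. Consider configurations and velocities such that distinct particles satisfy $|\bx_i-\bx_{i'}|\ge cN^{-1/3}$ and $|\bz_\alpha-\bz_\beta|\ge\kappa h$, and such that $|\bu_i|\le U$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item There is $C_1=C_1(c,U,\lambda)$ such that, for $N\ge N_0(c,U,\kappa)$,
\[
\|\bv\|\le C_1,\qquad|\bv(\by_j)|\le C_1,\qquad|\bv(\by_j)-\bv(\by_{j'})|\le C_1|\by_j-\by_{j'}|.
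\]
\item Suppose that, along a sequence $N\to\infty$, the $\bx_i$ stay in a fixed ball and
\[
\frac1N\sum_i\delta_{\bx_i}\to\sigma,\qquad\frac1N\sum_i\bu_i\delta_{\bx_i}\to\bb\sigma
\]
weakly as measures, with $\bb$ bounded and continuous. Then $\bv\rightharpoonup\bar\bv\coloneqq\bv[\sigma,\bb]$ in $V$, and
\begin{equation}\label{eq:pointwise}
\max_\alpha\Big|\bv(\bz_\alpha)-\frac{\bF_\alpha}{6\pi a}-\bar\bv(\bz_\alpha)\Big|\to0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $\kappa$, whereas the terms $o(1)$ may.

(a) Comparing $\bv$ with $\sum_i\Ext_i\bu_i$ gives $\|\bv\|^2\le CNa\le C$. Taking $\bw=\sum_i\Ext_i\bF_i$ in \eqref{eq:weak} then gives
\begin{equation}\label{eq:l2}
\sum_i|\bF_i|^2\le Ca\|\bv\|^2\le Ca .
\end{equation}
Let $\bz\in B(\bz_\alpha,2a)$. At most one active center is closer than $cN^{-1/3}/2$ to $\bz$, and $h^{-2}=o(N)$. By Lemma~\ref{lem:tools}(a), for large $N$,
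\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{i\ne\alpha}\frac1{|\bz-\bx_i|^2}\le\frac4{(\kappa h)^2}+CN\le CN,\\
\sum_{\beta\ne\alpha}\frac{a^2}{|\bz-\bz_\beta|^2}\le C\kappa^{-2}a^2(N+M)=o(1).
\end{gathered}
\end{equation}

Let $\bS\coloneqq\cG*\nu$, with $\nu$ as in the proof of Lemma~\ref{lem:tools}. This is the flow of an isolated sphere, and it equals $\mathbb I/(6\pi a)$ on $B(\mathbf0,a)$. Define the reflected and the ambient field of the sphere $\alpha$ by
\[
\br_\alpha\coloneqq\cG*\bff_\alpha-\bS(\cdot-\bz_\alpha)\bF_\alpha,\qquad
\bg_\alpha\coloneqq\bv-\cG*\bff_\alpha=\sum_{i\ne\alpha}\bS(\cdot-\bx_i)\bF_i+\sum_{\beta\ne\alpha}\br_\beta,
\]
and let $\gamma\coloneqq\max_\alpha\sup_{B(\bz_\alpha,2a)}|\nabla\bg_\alpha|$.

The field $\br_\alpha$ is generated by a density on $\partial B_\alpha$ with zero resultant and zero torque. It is therefore orthogonal to every field that is rigid on $B_\alpha$. One such field is $\br_\alpha+\Ext_\alpha(\bg_\alpha-\bg_\alpha(\bz_\alpha))$, whence $\|\br_\alpha\|\le Ca^{3/2}\gamma$. For $|\bz-\bz_\alpha|\ge4a$ and $\be\in\R^3$, the vanishing of the resultant also gives
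\[
\br_\alpha(\bz)\cdot\be=\big\langle\br_\alpha,\Ext_\alpha\big(\cG(\cdot-\bz)\be-\cG(\bz_\alpha-\bz)\be\big)\big\rangle .
\]
This identity and its derivative in $\bz$ yield
\[
|\br_\alpha(\bz)|\le Ca^3\gamma|\bz-\bz_\alpha|^{-2},\qquad|\nabla\br_\alpha(\bz)|\le Ca^3\gamma|\bz-\bz_\alpha|^{-3}.
\]
By \eqref{eq:sums}, it follows that
\begin{equation}\label{eq:reflections}
\sum_{\beta\ne\alpha}\big(a^{-1}|\br_\beta|+|\nabla\br_\beta|\big)\le o(1)\gamma\qquad\text{on }B(\bz_\alpha,2a).
\end{equation}
Next, $\br_\alpha$ is orthogonal to $\bS(\cdot-\bz_\alpha)\be$ for every $\be$, which means that its mean over $\partial B_\alpha$ vanishes. Averaging $\bv$ over $\partial B_\alpha$, we obtain Fax\'en's law
\begin{equation}\label{eq:faxen}
\bv(\bz_\alpha)=\frac{\bF_\alpha}{6\pi a}+\fint_{\partial B_\alpha}\bg_\alpha .
\end{equation}

By \eqref{eq:l2}, \eqref{eq:sums}, and the Cauchy--Schwarz inequality, $\sum_{i\ne\alpha}|\bF_i||\bz-\bx_i|^{-1}\le C$. Thus $|\bg_\alpha|\le C+o(1)\gamma$ on $B_\alpha$, and \eqref{eq:faxen} gives $\max_i|\bF_i|\le a(C+o(1)\gamma)$. On the other hand, \eqref{eq:sums} and \eqref{eq:reflections} give $\gamma\le CN\max_i|\bF_i|+o(1)\gamma$. Together, for large $N$, these imply
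\[
\gamma\le C,\qquad|\bF_i|\le Ca,\qquad|\bv(\by_j)|\le C.
\]
On $B_\alpha$ we have $|\bS(\cdot-\bx_i)-\cG(\bz_\alpha-\bx_i)|\le Ca|\bz_\alpha-\bx_i|^{-2}$ for $i\neq\alpha$. Therefore \eqref{eq:faxen} becomes
\begin{equation}\label{eq:expansion}
\Big|\bv(\bz_\alpha)-\frac{\bF_\alpha}{6\pi a}-\sum_{i\ne\alpha}\cG(\bz_\alpha-\bx_i)\bF_i\Big|\le Ca .
\end{equation}
The Lipschitz estimate follows from \eqref{eq:expansion} and \eqref{eq:sums}, since $a\le|\by_j-\by_{j'}|$ and
\[
|\cG(\bd)-\cG(\bd')|\le C|\bd-\bd'|(|\bd|^{-2}+|\bd'|^{-2}).
\]

(b) The separation of the $\bx_i$ implies that $\sigma$ has a bounded density. Along a subsequence, $\sum_i\bF_i\delta_{\bx_i}$ converges weakly to some $\bff$ with $|\bff|\le C\sigma$. Replace $\cG$ by $\cG_\varepsilon\coloneqq(1-\chi(\cdot/\varepsilon))\cG$ in \eqref{eq:expansion}. By \eqref{eq:sums}, the sum changes by at most
\[
C\varepsilon a\sum_{i\ne\alpha}|\bz_\alpha-\bx_i|^{-2}\le C\varepsilon .
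\]
The kernel $\cG_\varepsilon$ is Lipschitz and vanishes at the origin and at infinity. Hence $\sum_i\cG_\varepsilon(\cdot-\bx_i)\bF_i\to\cG_\varepsilon*\bff$ uniformly. Also, $|(\cG-\cG_\varepsilon)*\bff|\le C\varepsilon^2$. This proves \eqref{eq:pointwise} with $\cG*\bff$ in place of $\bar\bv$.

For the active particles, this says that $\bF_i=6\pi a\big(\bu_i-(\cG*\bff)(\bx_i)+o(1)\big)$ uniformly in $i$. Thus $\bff=k\sigma(\bb-\cG*\bff)$, so that $\cG*\bff=\bar\bv$ independently of the subsequence. Finally, for $\bw\in\cD$ we use $\bw-\sum_\alpha\Ext_\alpha(\bw-\bw(\bz_\alpha))$ in \eqref{eq:weak} and find
\[
\langle\bv,\bw\rangle=\sum_i\bF_i\cdot\bw(\bx_i)+o(1)\to\langle\bar\bv,\bw\rangle .\qedhere
\]
\end{proof}

Let now $\bb\colon[0,T]\times\R^3\to\R^3$ be bounded and Lipschitz, with flow $\bX_t$. We put
\[
\sigma_t\coloneqq(\bX_t)_\#\sigma_0,\qquad\bv^\bb(t)\coloneqq\bv[\sigma_t,\bb(t)],\qquad\cB(\bb)\coloneqq\int_0^T\Pow(\sigma_t,\bb(t))\de t .
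\]
Since $\|\bv^\bb(t)\|^2\le k\|\bb\|_\infty^2$, the forces $k\sigma_t(\bb-\bv^\bb)$ are bounded in $L^6$ and are supported in a fixed ball. It follows that $\bv^\bb(t)$ is bounded, Lipschitz, and decays at infinity, uniformly in $t$. By the Arzel\`a--Ascoli theorem and the uniqueness of $\bv[\sigma,\bb]$, the field $\bv^\bb$ is also uniformly continuous in $(t,\bz)$. Together with $\rho_t\coloneqq(\Phi_t^{\bv^\bb})_\#\rho_0$, these objects solve \eqref{eq:kinetic}.

\begin{theorem}\label{thm:kinetic}
Assume \textup{(H1)--(H3)}, and let $\bb$ be bounded and Lipschitz. There are admissible controls, piecewise constant in time and with $|\bu_i|\le\|\bb\|_\infty+1$, such that
\[
\max_{i,t}|\bx_i(t)-\bX_t(\bx_i^\circ)|\to0,\qquad\max_{j,t}|\by_j(t)-\Phi_t^{\bv^\bb}(\by_j^\circ)|\to0,
\]
and moreover $\bv_N\rightharpoonup\bv^\bb$ in $\cV$ and $\cE_N\to\cB(\bb)$.
\end{theorem}
\begin{proof}
Put $U\coloneqq\|\bb\|_\infty+1$ and $c\coloneqq\frac12c_0e^{-T\Lip\bb}$. Let $C_1$ be given by Lemma~\ref{lem:static}, increased if necessary so that $|\bv^\bb|\le C_1$. Put
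\[
W\coloneqq U+C_1,\qquad c'\coloneqq\min\{c,\tfrac12c_0e^{-C_1T}\}.
\]
Fix $\varepsilon\in(0,1/8)$. Choose a time step $\tau$, with $T/\tau$ an integer, and define $\kappa$ so that
\[
\frac{c'h}{10W}\le\tau\le\frac{c'h}{5W},\qquad\kappa\coloneqq\frac{\varepsilon^2c'}{40W^2}.
\]
Note that $2\kappa h\le\varepsilon^2\tau/(2W)$. Let $t_m\coloneqq m\tau$.

\emph{Step 1: a class of controls.} We let $\bx_i$ be affine on each $[t_m,t_{m+1}]$, with
\[
\bx_i(t_m)=\bX_{t_m}(\bx_i^\circ)+\tau\bxi_i^m .
\]
The offsets will satisfy $\bxi_i^0=\mathbf0$ and
\begin{equation}\label{eq:offsets}
|\bxi_i^m|\le2\varepsilon,\qquad\Big\|\frac1N\sum_i\bxi_i^m\,\delta_{\bX_{t_m}(\bx_i^\circ)}\Big\|_{H^{-2}(\R^3)}\le N^{-1/2}\|\delta_{\mathbf0}\|_{H^{-2}(\R^3)} .
\end{equation}
For any such offsets and for large $N$,
\begin{equation}\label{eq:class}
|\bu_i|\le U,\qquad|\bx_i(t)-\bX_t(\bx_i^\circ)|\le\tau,\qquad|\bu_i-\bb(t,\bx_i)|\le4\varepsilon+O(\tau).
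\end{equation}
In particular, the active particles stay at mutual distances at least $2cN^{-1/3}-2\tau\ge cN^{-1/3}$.

By \eqref{eq:offsets}, the contribution of the offsets to $N^{-1}\sum_i\bu_i\delta_{\bx_i}$ tends weakly to zero. Hence, along any sequence of times converging to $t$, the two measures in Lemma~\ref{lem:static}(b) converge to $\sigma_t$ and $\bb(t)\sigma_t$. Arguing by contradiction, we find numbers $\omega_N\to0$ such that
\begin{equation}\label{eq:predict}
\max_\alpha\Big|\dot\bz_\alpha-\frac{\bF_\alpha}{6\pi a}-\bv^\bb(t,\bz_\alpha)\Big|\le\omega_N
\end{equation}
whenever all mutual distances are at least $\kappa h$. These numbers do not depend on the time, on the offsets, or on the positions of the passive particles.

\emph{Step 2: the choice of the offsets.} We proceed by induction on $m$. Suppose that all distances exceed $\kappa h$ on $[0,t_m]$, and that $|\bx_i(t_m)-\by_j(t_m)|\ge\varepsilon\tau$ for all $i,j$. This holds for $m=0$ by (H3).

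As long as all distances are at least $\kappa h$, Lemma~\ref{lem:static}(a) and Gronwall's lemma give
\begin{equation}\label{eq:passivesep}
|\dot\by_j|\le C_1,\qquad|\by_j-\by_{j'}|\ge c_0e^{-C_1T}M^{-1/3}\ge2c'h>4W\tau .
\end{equation}
Thus, for each $i$, at most one $\by_j(t_m)$ lies within $2W\tau$ of $\bx_i(t_m)$. If there is none, we put $\bxi_i^{m+1}\coloneqq\mathbf0$. Otherwise, we consider the present and the predicted relative positions
\[
\bd\coloneqq\bx_i(t_m)-\by_j(t_m),\qquad\bd'\coloneqq\bX_{t_{m+1}}(\bx_i^\circ)-\by_j(t_m)-\tau\bv^\bb(t_m,\by_j(t_m)),
\]
which satisfy $|\bd'-\bd|\le W\tau$. We choose a unit vector $\bn$ orthogonal to both, and we put $\bxi_i^{m+1}\coloneqq\pm2\varepsilon\bn$. Given vectors $g_i$ in a Hilbert space, one can choose signs one after another so that $\|\sum_i\pm g_i\|^2\le\sum_i\|g_i\|^2$. We choose the signs in this way in $H^{-2}$, so that \eqref{eq:offsets} holds for $m+1$.

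Let $t=t_m+s\tau$ with $s\in[0,1]$, and suppose that all distances are at least $\kappa h$ up to time $t$. For the pairs just considered, \eqref{eq:predict} and the uniform continuity of $\bv^\bb$ give
\[
\bx_i(t)-\by_j(t)=\bd+s(\bd'-\bd)\pm2s\varepsilon\tau\bn+o(\tau),
\]
uniformly in $i$, $j$, $m$, and $s$. By orthogonality, the main term has length at least
\[
\max\{\varepsilon\tau-sW\tau,\ 2s\varepsilon\tau\}\ge\varepsilon^2\tau/W,
\]
as one sees by comparing $s$ with $\varepsilon/(2W)$. For large $N$, the distance of such a pair is therefore at least $2\kappa h$, and it is at least $\varepsilon\tau$ when $s=1$.

All other active--passive pairs start more than $2W\tau$ apart and stay at least $W\tau$ apart. Pairs of the same type stay at least $c'h\geq2\kappa h$ apart, by Step~1 and \eqref{eq:passivesep}. So no distance can reach $\kappa h$ in $[t_m,t_{m+1}]$, and the induction is complete. Since $R/h\to0$, the control is admissible for large $N$.

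\emph{Step 3: the limit.} The convergence of the active paths is contained in \eqref{eq:class}. That of the passive paths follows from \eqref{eq:predict} and Gronwall's lemma. By Lemma~\ref{lem:static}, the fields $\bv_N(t)$ are uniformly bounded in $V$ and converge weakly to $\bv^\bb(t)$, so that $\bv_N\rightharpoonup\bv^\bb$ in $\cV$. By \eqref{eq:predict}, \eqref{eq:class}, and \eqref{eq:power2},
\[
\sum_i\bF_i\cdot\bu_i=6\pi a\sum_i\big(\bu_i-\bv^\bb(t,\bx_i)\big)\cdot\bu_i+o(1)=\Pow(\sigma_t,\bb(t))+O(\varepsilon)+o(1).
\]
Hence $\limsup_N|\cE_N-\cB(\bb)|\le C\varepsilon$. The weak topology of $\cV$ is metrizable on bounded sets, and we conclude by letting $\varepsilon=\varepsilon_N\to0$ slowly enough.
\end{proof}

\section{The optimal control problem}
It remains to close the gap between the energy $\cB$, which can be attained, and the lower bound $\cA$.

\subsection{Rowing}
Suppose that the active particles must exert a force density $\bff=k\sigma(\bb-\bv)$. The second term in \eqref{eq:power} is then $k^{-1}\int|\bff|^2/\sigma$. Its least value is $k^{-1}\|\bff\|_{L^1}^2$, attained when $\sigma$ is proportional to $|\bff|$. But particles that push the fluid must move through it, and they soon leave this optimal arrangement. The next lemma shows that they can be brought back almost for free. The idea of compressing, moving, and expanding is borrowed from the work of Michor and Mumford \cite{MM} on vanishing geodesic distances.

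We call a field \emph{piecewise Lipschitz} if it is bounded and Lipschitz on each of finitely many consecutive time intervals. The definitions of $\bv^\bb$ and $\cB(\bb)$ extend to such fields.

\begin{lemma}\label{lem:recovery}
Let $\sigma$ and $\sigma^*$ be bounded probability densities with compact support, and let $\tau,\varepsilon>0$. There is a piecewise Lipschitz field $\bb$ on $[0,\tau]$ such that the density $\sigma_t$ that it transports from $\sigma$ satisfies
\[
\|\sigma_\tau-\sigma^*\|_{L^1}\le\varepsilon,\qquad\int_0^\tau\Pow(\sigma_t,\bb(t))\de t\le\varepsilon .
\]
\end{lemma}
\begin{proof}
We first ignore the cost and use Moser's construction \cite{Moser}. By mollifying and taking convex combinations with the same Gaussian, we find smooth positive probability densities $\tilde\sigma$ and $\tilde\sigma^*$ that agree outside a ball and are within $\varepsilon/2$ of $\sigma$ and $\sigma^*$ in $L^1$. Write $\tilde\sigma-\tilde\sigma^*=\Div\mathbf J$ with $\mathbf J\in C_c^\infty$. Let $\Psi_s$, for $s\in[0,1]$, be the flow of
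\[
\bg(s,\cdot)\coloneqq\frac{\mathbf J}{(1-s)\tilde\sigma+s\tilde\sigma^*}.
\]
Then $(\Psi_1)_\#\tilde\sigma=\tilde\sigma^*$, and so $\|(\Psi_1)_\#\sigma-\sigma^*\|_{L^1}\le\varepsilon$. Let $\Lambda\coloneqq\max_s\Lip\Psi_s$.

We now join the identity to $\Psi_1$ by a cheaper path. Given $\ell\in(0,1)$, Vitali's covering theorem provides disjoint balls $B(\bc_m,\ell_m)$, $m=1,\dots,n$, with $\ell_m\le\ell$, and radii $\ell_m'<\ell_m$ such that the balls $B(\bc_m,\ell_m')$ carry $\sigma$-mass at least $1-\ell$. Given $r>0$, let $\Theta$ be a smooth diffeomorphism that is the identity outside the larger balls, is radial and increasing in each of them, and maps $B(\bc_m,\ell_m')$ into $B(\bc_m,r)$. The maps $\Theta_s\coloneqq(1-s)\,\mathrm{id}+s\Theta$ are also radial and increasing in each ball, so they are diffeomorphisms. We run in succession the three paths
\[
\Theta_s,\qquad\Psi_s\circ\Theta,\qquad\Psi_1\circ\Theta_{1-s}\qquad(0\le s\le1).
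\]
The resulting path ends at $\Psi_1$, and its Eulerian velocity $\bb$ is piecewise Lipschitz.

On the first and third paths, $|\bb|\le\Lambda\ell$. The choice $\bw=\mathbf0$ in \eqref{eq:power} gives $\Pow\le k\Lambda^2\ell^2$. On the second path $\bb=\bg$, and mass at least $1-\ell$ lies in the balls of radius $\Lambda r$ about the points $\bc_m(s)\coloneqq\Psi_s(\bc_m)$. Here we choose
\[
\bw(\bz)\coloneqq\frac12\sum_{m=1}^n\curl\Big(\chi\Big(\frac{\bz-\bc_m(s)}{2\Lambda r}\Big)\,\bg(s,\bc_m(s))\times(\bz-\bc_m(s))\Big).
\]
For small $r$, the terms have disjoint supports for all $s$. Then $\bw=\bg(s,\bc_m(s))$ on the $m$th ball, $|\bw|\le C$, and $\|\bw\|^2\le Cnr$. Hence $\Pow\le C(nr+r^2+\ell)$, where $C$ depends only on $\bg$ and $k$.

Rescaling the total time to $\tau$ multiplies the cost by $3/\tau$. We conclude by choosing first $\ell$ and then $r$ small enough.
\end{proof}

\begin{proposition}\label{prop:relax}
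For every $\bv\in\cV$ with $\cA(\bv)<\infty$ there are bounded Lipschitz fields $\bb_n$ such that $\bv^{\bb_n}\to\bv$ in $\cV$ and $\limsup_n\cB(\bb_n)\le\cA(\bv)$.
\end{proposition}
\begin{proof}
\emph{Step 1: reductions.} The time averages of $\bv$ over finer and finer partitions converge to $\bv$ in $\cV$, and by convexity they do not increase $\cA$. Each of their values is sustained by a measure whose total variation is its total force. Mollifying this measure gives a smooth force in $L^1\cap L^\infty$, which sustains the mollified velocity. Multiplying this force by a wide cutoff changes it little in $L^{6/5}$, and so it changes the velocity little in $V$. Neither operation increases the total variation.

It is therefore enough to treat a time interval $I$ on which $\bv=\cG*\bff$ for a fixed $\bff\in C_c^\infty$. Starting from an arbitrary bounded probability density with compact support, we must approximate $\bv$ in $L^2(I;V)$ at a cost that exceeds $|I|(\|\bv\|^2+k^{-1}\|\bff\|_{L^1}^2)$ by arbitrarily little.

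It is also enough to find a piecewise Lipschitz $\bb$. Indeed, let $s(t)$ be a smooth increasing time change that fixes the junction times and has $s'=0$ there. We may take $0\le s'\le2$, and $s(t)=t$ outside arbitrarily small neighborhoods of the junctions. The field $s'(t)\bb(s(t),\cdot)$ is then Lipschitz, and its fluid velocity is $s'(t)\bv^\bb(s(t))$. Since $\Pow\le k\|\bb\|_\infty^2$, the cost and the fluid velocity change arbitrarily little.

\emph{Step 2: the power stroke.} Let $B$ be a ball containing the support of $\bff$, and let $\varepsilon>0$. Put
\[
Z\coloneqq\|\bff\|_{L^1}+\varepsilon|B|,\qquad\sigma^*\coloneqq\frac{|\bff|+\varepsilon\mathbf1_B}Z,\qquad\bb^*\coloneqq\bv+\frac{Z\bff}{k(|\bff|+\varepsilon)} .
\]
The field $\bb^*$ is bounded and Lipschitz, and $k\sigma^*(\bb^*-\bv)=\bff$. Thus $\bv=\bv[\sigma^*,\bb^*]$.

Let $\sigma$ be any bounded probability density with compact support. The choice $\bw=\bv$ in \eqref{eq:power} gives
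\begin{equation}\label{eq:stroke1}
\Pow(\sigma,\bb^*)\le\|\bv\|^2+k^{-1}Z\|\bff\|_{L^1}+C\|\sigma-\sigma^*\|_{L^1}.
\end{equation}
The difference $\br\coloneqq\bv[\sigma,\bb^*]-\bv$ satisfies
\begin{align*}
\|\br\|^2+k\int|\br|^2\sigma&=k\int(\sigma-\sigma^*)(\bb^*-\bv)\cdot\br\\
&\le C\|\sigma-\sigma^*\|_{L^1}^{1/2}\Big(\int|\br|^2(\sigma+\sigma^*)\Big)^{1/2}.
\end{align*}
By the Sobolev inequality, $\int|\br|^2\sigma^*\le C\|\br\|^2$. Therefore
\begin{equation}\label{eq:stroke2}
\|\bv[\sigma,\bb^*]-\bv\|^2\le C\|\sigma-\sigma^*\|_{L^1}.
\end{equation}
The constants in \eqref{eq:stroke1} and \eqref{eq:stroke2} do not depend on $\sigma$.

\emph{Step 3: alternation.} Let $\varepsilon'\in(0,1)$. Divide $I$ into intervals of length $\tau$ so short that, up to time $\tau$, the flow of $\bb^*$ moves $\sigma^*$ by at most $\varepsilon'$ in $L^1$. On each interval we proceed in two stages. During an initial time $\varepsilon'\tau$, we use Lemma~\ref{lem:recovery} to bring the current density within $\varepsilon'$ of $\sigma^*$, at a cost of at most $\varepsilon'\tau$. During the remaining time we use $\bb^*$. The density remains bounded and compactly supported, so the procedure can be repeated.

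Transport preserves $L^1$ distances. Hence $\|\sigma_t-\sigma^*\|_{L^1}\le2\varepsilon'$ in the second stages, where we apply \eqref{eq:stroke1} and \eqref{eq:stroke2}. In the first stages we use $\|\bv^\bb\|^2\le\Pow$. We obtain
\begin{gather*}
\int_I\|\bv^\bb-\bv\|^2\de t\le C\varepsilon',\\
\int_I\Pow(\sigma_t,\bb(t))\de t\le|I|\big(\|\bv\|^2+k^{-1}Z\|\bff\|_{L^1}\big)+C\varepsilon'.
\end{gather*}
We let $\varepsilon'\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{The limit problem}
We can now prove the main result. It states that the energies $\cE_N$, regarded as functionals of the fluid velocity and of the passive trajectories, $\Gamma$-converge to $\cA$.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H3)}, and let $\cA$ and $\eta^\bv$ be given by \eqref{eq:A}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every sequence of admissible controls with $\sup_N\cE_N<\infty$ has a subsequence along which $\bv_N\rightharpoonup\bv$ in $\cV$ for some $\bv$. Along any such subsequence,
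\[
\eta_N\to\eta^\bv\qquad\text{and}\qquad\liminf_N\cE_N\ge\cA(\bv).
\]
\item For every $\bv\in\cV$ with $\cA(\bv)<\infty$ there are admissible controls such that
\[
\bv_N\rightharpoonup\bv\ \text{ in }\cV,\qquad\eta_N\to\eta^\bv,\qquad\cE_N\to\cA(\bv).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\cE_N=\|\bv_N\|_\cV^2$, part (i) follows from weak compactness and from Theorems~\ref{thm:follow} and~\ref{thm:lower}.

For (ii), apply Theorem~\ref{thm:kinetic} to the fields $\bb_n$ of Proposition~\ref{prop:relax}, and let $n=n(N)\to\infty$ slowly enough. We obtain admissible controls with $\bv_N\rightharpoonup\bv$ and $\limsup_N\cE_N\le\cA(\bv)$. The remaining assertions follow from (i).
\end{proof}

We next add to the energy a term that measures how well the passive particles perform a task. An example is their mean truncated distance from a target, at the final time or integrated in time.

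\begin{corollary}\label{cor:ocp}
Assume \textup{(H1)--(H3)}, and let $J\colon\mathcal P(\sC)\to\R$ be bounded and continuous. Then
\[
\lim_{N\to\infty}\inf_{\bu}\big(\cE_N+J(\eta_N)\big)=\min_{\bv\in\cV}\big(\cA(\bv)+J(\eta^\bv)\big)=\inf_{\bb}\big(\cB(\bb)+J(\eta^{\bv^\bb})\big),
\]
where $\bu$ ranges over the admissible controls and $\bb$ over the bounded Lipschitz fields. The fluid velocities of asymptotically optimal controls are weakly precompact in $\cV$, and their limit points are minimizers of the second problem.
\end{corollary}
\begin{proof}
Comparison with the zero control shows that asymptotically optimal controls have bounded energy. By Theorem~\ref{thm:main}(i), every subsequence has a further subsequence whose limit $\bv$ has total cost at most the lower limit of the microscopic infima. By part (ii), the upper limit of these infima is at most the total cost of any element of $\cV$. This proves the first equality, the existence of the minimum, and the last assertion.

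By Theorem~\ref{thm:kinetic}, the first quantity is at most the third. By Proposition~\ref{prop:relax} and Lemma~\ref{lem:stability}, the third is at most the second.
\end{proof}

\subsection{Controllability of the passive density}
We say that a probability density $\rho^f$ is \emph{approximately reachable} if, for every $\varepsilon>0$, there are admissible controls with $\sup_N\cE_N<\infty$ such that $M^{-1}\sum_j\delta_{\by_j(T)}$ is within $\varepsilon$ of $\rho^f$, in the bounded Lipschitz distance, for all large $N$. The bound on the energy may depend on $\varepsilon$.

\begin{corollary}\label{cor:reach}
Assume \textup{(H1)--(H3)}. A compactly supported probability density $\rho^f$ is approximately reachable if and only if
\begin{equation}\label{eq:major}
\int(\rho^f-s)_+\de\bz\le\int(\rho_0-s)_+\de\bz\qquad\text{for all }s\ge0 .
\end{equation}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(i), every limit of the final empirical measures at bounded energy has the form $\rho=(\Phi_T^\bv)_\#\rho_0$. The flow preserves volume, so $\rho\le s+(\Phi_T^\bv)_\#(\rho_0-s)_+$, and $\rho$ satisfies \eqref{eq:major}. This inequality passes to narrow limits, because its left-hand side is the supremum of $\int\varphi\,(\rho-s)\de\bz$ over $\varphi\in C_c(\R^3;[0,1])$. Hence \eqref{eq:major} is necessary.

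Conversely, let $Q$ be a cube containing both supports. We use two known results on measures $\pi$ on $Q\times Q$ whose marginals are both the Lebesgue measure. By Ryff's theorem \cite{Ryff}, condition \eqref{eq:major} and the equality of the masses imply that $\rho^f$ is the second marginal of $\rho_0(\bz)\,\pi(\mathrm d\bz,\mathrm d\bz')$ for some such $\pi$. By a theorem of Neretin, in the form given in \cite{BG}, every such $\pi$ is a weak limit of measures $(\mathrm{id},\Phi_T^{\bv_n})_\#(\mathrm d\bz|_Q)$, where the fields $\bv_n$ are smooth, divergence free, and compactly supported in $Q$.

Approximating $\rho_0$ in $L^1$ by continuous functions, we deduce that $(\Phi_T^{\bv_n})_\#\rho_0\to\rho^f$. Since $|\bv_n|_*\le\|\Delta\bv_n\|_{L^1}$, each $\cA(\bv_n)$ is finite, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{remark}
The second term of $\cA$ makes any appreciable transport expensive when $\lambda$ is small. For a probability density $\rho$ we have $\sup_{\bz}\int\rho(\bz')|\bz-\bz'|^{-1}\de\bz'\le C\|\rho\|_\infty^{1/3}$. Writing $\bv=\cG*\bff$ with an optimal measure $\bff$, we get $\int|\bv|\rho\le C\|\rho\|_\infty^{1/3}|\bv|_*$. Hence, if the trajectories described by $\eta^\bv$ have mean length $D$, then
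\[
\cA(\bv)\ge\frac{D^2}{C\lambda T\|\rho_0\|_\infty^{2/3}}
\]
with a universal constant $C$, whatever the proportion of active particles.
\end{remark}

\begin{remark}
The exponent $9/7$ in (H1) comes from \eqref{eq:97}, and we have not tried to optimize it. Apart from ensuring that $M\to\infty$ and $a/R\to0$, the condition $RM^{2/3}\to\infty$ is used only in Theorem~\ref{thm:follow}, where it prevents the active spheres from separating the passive ones from the surrounding fluid. We do not know whether the exponent $2/3$ is sharp.
\end{remark}

\end{document}
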